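# THE ASYMPTOTIC DISTRIBUTION OF THE FUTURE INFIMUM OF STANDARDIZED KOLMOGOROV–SMIRNOV STATISTICS ON SUBINTERVALS

Claude

*Autonomous unpublished manuscript*

Let $T_n$ be the supremum of the standardized empirical distribution function on a subinterval, one- or two-sided, Studentized or not. We ask how small this statistic will ever be if sampling continues beyond $n$. We obtain an asymptotic formula for the probability that it stays forever above a positive nondecreasing boundary which is not too high. The subintervals must move regularly, and must either have logit length of order $\log n$ or avoid the extreme tails.

For the whole line it follows that $\inf_{m\ge n}T_m$ has an extreme value limit of minimum type, with fluctuations of order $(\log\log n)^{-3/2}$, and that an integral test characterizes the nondecreasing lower functions. On regularly moving subintervals away from the extreme tails, with logit length proportional to $\log\log n$, the two-sided statistic diverges in probability but has a finite positive lower limit, which we determine.

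*Key words and phrases.* Standardized empirical distribution function, future infimum, lower class, extreme value distribution, Kiefer process, Dirichlet eigenvalue.

**1. Introduction.** Consider an infinite sample from a continuous distribution function $F$, and write $F_n$ for the empirical distribution function of its first $n$ terms. Jaeschke (1979) proved that

$$T_n=\sup_{\varepsilon_n<F(u)<\delta_n} n^{1/2}|F_n(u)-F(u)|\,[F(u)(1-F(u))]^{-1/2}$$

has an extreme value limit on sufficiently long subintervals. See also Eicker (1979) and Csörgő, Csörgő, Horváth and Mason (1986). On the whole line $T_n$ is close to $(2\log\log n)^{1/2}$, with fluctuations of order $(\log\log n)^{-1/2}$. So a confidence contour with a smaller critical value is unlikely to cover $F$ at a given large sample size. But an observer who goes on sampling has many chances. How narrow can the contour be and still cover $F$ at some later time, and how does this depend on the subinterval? This asks for the distribution of $\inf_{m\ge n}T_m$.

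Upper limits of $T_n$ were studied by Csáki (1977). From below, the best result known to us is of first order: on the whole line, $\liminf(2\log\log n)^{-1/2}T_n=1$ a.s. (Csáki (1982)). For lower limits of unweighted processes see Mogul'skii (1979) and Csáki and Shi (1998). Closest to our Gaussian estimates is the work of Khoshnevisan, Levin and Méndez-Hernández (2008), who found the capacity of a small sup-norm ball in Wiener space up to constant factors. A limit distribution requires the exact asymptotics of such a hitting probability, which we derive here for the standardized Kiefer process.

The intuition is as follows. When $T_m$ is unusually small, many local peaks of the standardized process lie just under the same level. As $m$ grows they move like independent Brownian particles, and $T_m$ is small again only when all of them are under that level at once. This particle system defines the constant $H$ below. We have not evaluated $H$, and we make no claim about accuracy at practical sample sizes.

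**2. Main results.** Write $\log_2=\log\log$, $\log_3=\log\log_2$ and $L_n=\log_2n$, and let $\varphi$ be the standard normal density. Following Jaeschke (1979), put

$$V_n(u)=n^{1/2}(F_n(u)-F(u))[F(u)(1-F(u))]^{-1/2},$$

$$a_n=(2L_n)^{1/2},\qquad b_n=2L_n+\tfrac12\log_3n-\tfrac12\log\pi,\qquad E(y)=\exp(-e^{-y}).$$

Let $\hat V_n(u)$ be $V_n(u)$ with $F_n$ replacing $F$ in the square brackets, and $\hat V_n(u)=0$ if $F_n(u)\in\{0,1\}$. From now on $T_n$ is the supremum over $\varepsilon_n<F(u)<\delta_n$ of any one of $V_n,\hat V_n,|V_n|,|\hat V_n|$. We set $\iota=1$ in the first two cases and $\iota=2$ in the last two. Further, let

$$\nu_n=(\log n)^5/n,\qquad \bar\varepsilon_n=(\nu_n\vee\varepsilon_n)\wedge(1-\nu_n),\qquad \bar\delta_n=(\nu_n\vee\delta_n)\wedge(1-\nu_n),$$

$$s(u)=\tfrac12\log[u/(1-u)],\qquad \rho_n=s(\bar\delta_n)-s(\bar\varepsilon_n).$$

The conditions on the subintervals are:

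(A) $|s(\bar\varepsilon_{n+1})-s(\bar\varepsilon_n)|+|s(\bar\delta_{n+1})-s(\bar\delta_n)|=O(1/n)$.

(B) Either $\liminf\rho_n/\log n>0$, or $\varepsilon_n\wedge(1-\delta_n)\ge\nu_n$ for all large $n$.

For $x>0$ let $D_x=(-\infty,x)$ if $\iota=1$ and $D_x=(-x,x)$ if $\iota=2$. Let $\theta(x)$ be the least Dirichlet eigenvalue of $f''-uf'=-\theta f$ in $L^2(D_x,\varphi\,du)$. Its eigenfunction $f$ is normalized by $f(0)=1$ and extended by zero. Put

$$\beta(x)=-\theta'(x),\qquad q(x)=\Big(\int f\varphi\Big)^2\Big/\int f^2\varphi .$$

Finally, let $\xi_1,\xi_2,\dots$ be the points of a unit Poisson process on $(0,\infty)$, let $B,B_1,B_2,\dots$ be independent standard Brownian motions, independent of the $\xi_i$, and put

$$\eta(t)=\min_i(\xi_i+B_i(t)),\qquad H_a=a^{-1}\,\mathbb P(\eta(ja)\le0\text{ for all }j\ge1).$$

THEOREM. *The limit $H=\lim_{a\downarrow0}H_a$ exists and $0<H<\infty$. Assume* (A) *and* (B), *fix $x_*>0$, and put*

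$$J_n=\sum_{m\ge n}m^{-1}q(x_m)\,[\rho_m\beta(x_m)]^2\exp[-\rho_m\theta(x_m)].$$

*Then, as $n\to\infty$,*

$$\mathbb P(T_m>x_m\text{ for all }m\ge n)=\exp(-HJ_n)+o(1),\tag{1}$$

*uniformly over all nondecreasing sequences $\{x_m\}_{m\ge n}$ with $x_n\ge x_*$ and*

$$\rho_m\theta(x_m)\ge\tfrac12L_m\qquad(m\ge n).\tag{2}$$

REMARKS.

1. For a fixed sequence satisfying the hypotheses from some index on, (1) shows that $\mathbb P(T_n\le x_n\text{ i.o.})$ is $0$ or $1$ according as the series converges or diverges.
2. The series changes from divergence to convergence near $\rho_m\theta(x_m)=L_m$, so (2) only excludes boundaries well above the critical one. Together with $x_m\ge x_*$ it forces $\rho_m$ to be at least of order $L_m$. Shorter subintervals are not treated.
3. Jaeschke truncates at $(\log n)^3/n$ rather than at $\nu_n$. This changes $\rho_n$ by $O(L_n)$, which does not affect Corollaries 1 and 2.

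EXAMPLE 1. For $\varepsilon_n\equiv0$, $\delta_n\equiv1$, both (A) and (B) hold and $\rho_n=\log n+O(L_n)$. Hence Corollaries 1 and 2 apply with $c=1$. For $\varepsilon_n=n^{-\alpha}$, $\delta_n=1-n^{-\alpha'}$ with $\alpha,\alpha'>0$, they apply with $c=(\alpha\wedge1+\alpha'\wedge1)/2$.

EXAMPLE 2. For $\varepsilon_n=1/\log n$ and $\delta_n=\frac12$ we have $\rho_n\sim L_n/2$. If $\iota=2$, the eigenfunction $1-u^2$ shows that $\theta(1)=2$. So Corollary 3 gives

$$\liminf_{n\to\infty}\ \sup_{1/\log n<F(u)<1/2}|V_n(u)|=1\quad\text{a.s.},$$

although this supremum tends to infinity in probability (Example 3 of Jaeschke (1979)).

COROLLARY 1. *Assume* (A) *and $\rho_n/\log n\to c>0$. For every positive nondecreasing sequence $\{x_n\}$, the probability $\mathbb P(T_n\le x_n\text{ i.o.})$ is $0$ or $1$ according as*

$$\sum_n n^{-1}L_n^3\exp[-\iota\rho_nx_n\varphi(x_n)]\tag{3}$$

*converges or diverges. In particular,*

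$$\liminf_{n\to\infty}\,(a_nT_n-b_n+\log_3n)=\log(\iota c)\quad\text{a.s.}\tag{4}$$

COROLLARY 2. *Assume* (A) *and $\rho_n=c\log n+o(\log n/L_n)$ with $c>0$. Put $d=\log(\iota^2c^2/\pi)$ and $R_n(x)=\frac12L_n(2L_n-\log_3n+d-x^2)$. Then for every real $y$*

$$\lim_{n\to\infty}\mathbb P\Big(R_n\big(\inf_{m\ge n}T_m\big)-\tfrac94\log_3n<y+\log(2H)+\tfrac12-\tfrac d4\Big)=E(y),\tag{5}$$

*and*

$$\limsup_{n\to\infty}R_n(T_n)/\log_3n=\tfrac{17}4\quad\text{a.s.}\tag{6}$$

COROLLARY 3. *Assume* (A) *and* (B). *If $\rho_n/L_n\to\lambda\in(0,\infty)$, with $\lambda>1$ in case $\iota=1$, then $\liminf T_n=\theta^{-1}(1/\lambda)$ a.s. If $\rho_n/L_n\uparrow\infty$, then $\liminf\,[2\log(\rho_n/L_n)]^{-1/2}T_n=1$ a.s.*

PROOF OF THE THEOREM. We first treat a Gaussian field (Lemmas 1–7) and then return to the sample (Lemmas 8 and 9). We take $F$ uniform on $(0,1)$. The letter $C$ denotes positive constants which may depend on $x_*$ and on the subintervals. The standard Gaussian measure in any dimension is $\gamma$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$.

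By an OU process we mean a stationary centered Gaussian process with independent coordinates of covariance $e^{-|s-s'|}$. Killed on leaving an open convex set $D$, it has a self-adjoint semigroup $P^D_s$ with discrete spectrum and Dirichlet form $\int|\nabla g|^2d\gamma$. If $\Theta$ is the least eigenvalue, then $P_\rho^D$ has norm $e^{-\rho\Theta}$. The probability of staying in $D$, or in its closure, during $[0,\rho]$ is $\langle1,P^D_\rho1\rangle$.

LEMMA 1. *The function $|f'|\varphi$ increases on $[0,x]$, and*

$$\beta(x)=\iota f'(x)^2\varphi(x)/\|f\|^2.\tag{7}$$

*As $x\to\infty$,*

$$\theta(x)=\iota x\varphi(x)\big(1-x^{-2}+O(x^{-4})\big),\qquad\beta(x)\sim x\theta(x),\qquad q(x)\to1.\tag{8}$$

*For $x\ge x_*$, the functions $\theta$ and $\beta$ are bounded, $\|f-1\|^2\le C\theta$, and the spectral gap of $D_x$ is at least $1/C$. Moreover $q$, $\|f\|$, $|f'(x)|/x$ and $\beta/(x\theta)$ lie in $[1/C,C]$.*

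PROOF. Formula (7) is the classical Sturm–Liouville formula for the derivative of an eigenvalue with respect to an endpoint. From $(f'\varphi)'=-\theta f\varphi$ we get

$$-f'(u)\varphi(u)=\theta\int^uf\varphi ,$$

with lower limit $-\infty$ if $\iota=1$ and $0$ if $\iota=2$. This proves the monotonicity.

Since $f(0)=1$, Poincaré's inequality and the one-dimensional Sobolev inequality give $\|f-1\|^2\le C\|f'\|^2=C\theta\|f\|^2$. As $x\to\infty$ we have $\theta\to0$, so $\|f-1\|=O(\theta^{1/2})$. Hence for $0\le u\le x$ the last integral equals $\iota^{-1}-\int_u^\infty\varphi+O(\theta^{1/2})$. Integrating $-f'$ over $[0,x]$ yields

$$\theta^{-1}=\big(\iota^{-1}+O(\theta^{1/2})\big)\int_0^x\varphi^{-1}+O(\log x).$$

This gives the expansion of $\theta$, then $|f'(x)|\sim x$, and then the rest of (8). The second eigenvalue is at least $1$ by domain monotonicity. The remaining bounds follow by continuity on compact sets of $x$. □

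Let $Z(s,t)$ be the continuous centered Gaussian field with covariance $\exp(-|s-s'|-|t-t'|/2)$. Let $Q(t)$ be the maximum over $0\le s\le\rho$ of $Z(s,t)$ if $\iota=1$, and of $|Z(s,t)|$ if $\iota=2$. Put

$$A_t=\{Q(t)\le x\},\qquad p=\mathbb P(A_0),\qquad\Lambda=\rho\theta(x),\qquad\sigma=\rho\beta(x).$$

Then $qe^{-\Lambda}\le p\le e^{-\Lambda}$. Limits in Lemmas 4 and 6 are taken along arbitrary sequences of $(\rho,x)$ such that

$$x\ge x_*,\qquad\Lambda\to\infty,\qquad\log\rho=O(\Lambda).\tag{9}$$

By Lemma 1 we then have $\rho\to\infty$, $x^2=O(\Lambda)$, $\sigma\asymp x\Lambda$ and $p\sim qe^{-\Lambda}$. Also, for fixed $y$,

$$(\rho,x)\mapsto\big(\rho+o(1),\,x+(y+o(1))/\sigma\big)\ \text{ multiplies }\sigma\text{ by }1+o(1)\text{ and }p\text{ by }e^y+o(1).\tag{10}$$

Given $0<\tau_1<\dots<\tau_k$, put $r_j=e^{-\tau_j/2}$. We can write

$$Z(s,\tau_j)=r_jZ(s,0)+e_j\cdot Y(s),\qquad e_j\cdot e_l=e^{-|\tau_j-\tau_l|/2}-r_jr_l,$$

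where $(Z(\cdot,0),Y)$ is an OU process in $\mathbb R^{1+k}$. Define

$$\psi(y)=\max\Big\{0,\ \max_j r_j^{-1}\big(e_j\cdot y-(1-r_j)x\big)\Big\}.$$

Then $A_0\cap A_{\tau_1}\cap\dots\cap A_{\tau_k}$ is the event that this process stays in the closure of

$$D=\{(u,y):u<x-\psi(y)\}\quad(\iota=1),\qquad D=\{(u,y):\psi(-y)-x<u<x-\psi(y)\}\quad(\iota=2).$$

Let $\Theta$ be the least eigenvalue of $D$. Put $\bar\psi=\psi$ if $\iota=1$, and $\bar\psi(y)=(\psi(y)+\psi(-y))/2$ if $\iota=2$.

LEMMA 2. *If $0\le\omega\le\beta(x)\bar\psi$ and $\|\omega\|\le\frac12$, then $\Theta\ge\theta(x)+\int\omega\,d\gamma-2\|\omega\|^2$.*

PROOF. By Prékopa's theorem that marginals of log-concave functions are log-concave, the probability of staying in an interval is log-concave in the endpoints. So the least eigenvalue of an interval is convex in the endpoints (cf. Brascamp and Lieb (1976)). By convexity, and by symmetry if $\iota=2$, the section of $D$ at $y$ has least eigenvalue at least $\theta(x)+\beta(x)\bar\psi(y)$. Thus for $g\in H_0^1(D)$ with $\|g\|=1$,

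$$\int|\nabla g|^2d\gamma\ge\theta(x)+\int(|\nabla_yg|^2+\omega g^2)\,d\gamma.$$

Now let $h(y)$ have norm $1$ and variance $z^2$. Splitting off its mean and using Poincaré's inequality and $\omega\ge0$, we get

$$\int(|\nabla h|^2+\omega h^2)\,d\gamma\ge z^2+(1-z^2)\int\omega\,d\gamma-2z\|\omega\|\ge\int\omega\,d\gamma-2\|\omega\|^2.$$

Apply this for each fixed $u$. □

LEMMA 3. *For $x\ge x_*$ and $t>0$, we have $\mathbb P(A_t\mid A_0)\le C\exp[-C^{-1}\min(\sigma t^{1/2},\Lambda)]$.*

PROOF. First let $t\le t^*=(1+x^2)^{-1}$. Take $k=1$ and $b=e_1=(1-e^{-t})^{1/2}$. Then $bx\le1$ and $1-r_1\le b^2$, so $\psi(y)\ge b$ for $y>2$. Apply Lemma 2 with $\omega$ a small constant multiple of $\beta b\mathbf 1_{\{y>2\}}$. This gives $\Theta\ge\theta+\beta t^{1/2}/C$, which proves the bound for such $t$.

For $t>t^*$ note that $\mathbb P(A_0\cap A_t)$ is nonincreasing in $t$, by the Wiener chaos expansion of $\mathbf 1_{A_0}$, and that $\sigma(t^*)^{1/2}\ge\Lambda/C$. □

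LEMMA 4. *Under* (9), *for fixed $0<t_1<\dots<t_k$,*

$$\mathbb P\Big(\bigcap_jA_{t_j/\sigma^2}\Bigm|A_0\Big)\to\mathbb P(\eta(t_j)>0\text{ for all }j).$$

PROOF. By the Poisson void formula the right side is $e^{-M}$, where $M=\mathbb E\max(0,B(t_1),\dots,B(t_k))$. Constants in this proof may depend on the $t_j$.

Take $\tau_j=t_j/\sigma^2$. Then $\sigma^2e_j\cdot e_l\to t_j\wedge t_l$ and $\sigma(1-r_j)x\to0$. So $\sigma\psi$ has a bounded Lipschitz constant, vanishes at $0$, and satisfies $\int\sigma\psi\,d\gamma\to M$. Lemma 2 with $\omega=\beta\bar\psi=\sigma\bar\psi/\rho$ gives

$$\rho(\Theta-\theta)\ge M-o(1).$$

For the opposite inequality we construct a test function. Put

$$\epsilon(y)=|f'(x)|\psi(y),\qquad\chi(y)=1\wedge(\Lambda^{3/4}-|y|)_+ .$$

The Lipschitz constant of $\epsilon$ is $O(1/\Lambda)$, so $\epsilon=o(1)$ uniformly on the support of $\chi$. Define

$$g(u,y)=\chi(y)\,\frac{(f(u)-\epsilon(y))_+}{1-\epsilon(y)}\qquad(u\ge0).$$

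For $u<0$ let $g=\chi f$ if $\iota=1$, and $g(u,y)=g(-u,-y)$ if $\iota=2$. This function is continuous at $u=0$. It vanishes outside $D$, because $|f'|\le|f'(x)|$ on $[0,x]$. Also $0\le g\le f$ and $\|g\|\sim\|f\|$.

Fix $y$ and write $g=\chi fw$. Integration by parts gives

$$\int(g_u^2-\theta g^2)\varphi\,du=\chi^2\int f^2w_u^2\varphi\,du.$$

The half-line $u\ge0$ contributes to the last integral $0$ if $\epsilon=0$, and otherwise

$$\frac{\epsilon^2}{(1-\epsilon)^2}\int_{\{u\ge0,\ f>\epsilon\}}\frac{f'^2}{f^2}\,\varphi\,du\le\frac{\epsilon^2|f'(x)|\varphi(x)}{(1-\epsilon)^2}\int_\epsilon^1\frac{dz}{z^2}=\frac{\epsilon}{1-\epsilon}|f'(x)|\varphi(x).$$

The other half-line contributes $0$ if $\iota=1$, and obeys the same bound with $\epsilon(-y)$ if $\iota=2$. Integrating over $y$ and using (7), we obtain

$$\int(g_u^2-\theta g^2)\,d\gamma\le(M+o(1))\|f\|^2/\rho .$$

Next, $|\nabla_yg|^2\le C\Lambda^{-2}(1-f)^2+2f^2|\nabla\chi|^2$. By Lemma 1 and (9),

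$$\rho\int|\nabla_yg|^2d\gamma\le C\Lambda^{-1}+C\rho\exp(-\Lambda^{3/2}/4)\to0.$$

Thus $\rho(\Theta-\theta)\to M$.

It remains to compare prefactors. The set $D$ lies in the cylinder $D_x\times\mathbb R^k$, which has ground state $f$ and spectral gap at least $1/C$. Since $\Theta-\theta\to0$, the positive normalized ground state $G$ of $D$ satisfies $\big\|G-f/\|f\|\big\|\to0$. The second eigenvalue of $D$ is at least $\theta+1/C$. Therefore

$$\langle1,P^D_\rho1\rangle=\langle1,G\rangle^2e^{-\rho\Theta}+O(e^{-\Lambda-\rho/C})\sim qe^{-\Lambda-M}.\qquad\square$$

LEMMA 5. *For $h,\zeta>0$,*

$$\mathbb P\big(Q(0)>x+\zeta,\ \min_{0\le t\le h}Q(t)\le x\big)\le Ch^2\zeta^{-4}\,\mathbb P(Q(0)\le x+\zeta).$$

PROOF. We use the rotation argument of Maurey and Pisier (Pisier (1986)). Restrict $s$ to a finite set, and regard $\Gamma=\zeta\wedge(x+\zeta-Q)_+$ as a function of the vector $Z(\cdot,t)$. Let $X,X'$ be independent copies of this vector, and put $X_\phi=X\cos\phi+X'\sin\phi$.

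The derivative $\dot X_\phi$ is a copy of $X$ independent of $X_\phi$. The derivative of $\Gamma(X_\phi)$ vanishes when $Q(X_\phi)>x+\zeta$. Otherwise it is $0$ or $\pm\dot X_\phi(s^*)$, with the choice and the point $s^*$ determined by $X_\phi$. So its fourth moment is at most $3p'$, where $p'=\mathbb P(Q(0)\le x+\zeta)$.

Since $\arccos e^{-t/2}\le t^{1/2}$, the process $\Gamma_t=\Gamma(Z(\cdot,t))$ satisfies $\mathbb E(\Gamma_t-\Gamma_{t'})^4\le3(t-t')^2p'$. Dyadic chaining gives

$$\mathbb E\max_{t\le h}(\Gamma_t-\Gamma_0)^4\le Ch^2p'.$$

Let the finite set increase to a dense one and apply Fatou's lemma. On the event in question the maximum equals $\zeta^4$. □

The next step follows the discretization scheme of Pickands (1969) and Albin (1990).

LEMMA 6. *The limit $H$ exists and $0<H<\infty$. Under* (9), *if $\Delta\le1$ and $\sigma^2\Delta\to\infty$, then for each $a>0$*

$$\frac{\mathbb P\big(\bigcup_{0\le ja/\sigma^2\le\Delta}A_{ja/\sigma^2}\big)}{\sigma^2\Delta p}\to H_a,\qquad\frac{\mathbb P\big(\min_{0\le t\le\Delta}Q(t)\le x\big)}{\sigma^2\Delta p}\to H.\tag{11}$$

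PROOF. Put $h=a/\sigma^2$ and $N=\lfloor\Delta/h\rfloor$. Decomposing by the last event that occurs, we have

$$\mathbb P\Big(\bigcup_{j=0}^NA_{jh}\Big)=p\sum_{l=0}^N\mathbb P\Big(\bigcap_{j=1}^lA_{jh}^c\Bigm|A_0\Big).$$

For fixed $l$, the conditional probability tends to $\mathbb P(\eta(ja)\le0,\ j\le l)$ by Lemma 4 and inclusion–exclusion. By Lemma 3,

$$\sum_{l<j\le N}\mathbb P(A_{jh}\mid A_0)\le C\sum_{j>l}e^{-(ja)^{1/2}/C}+CNe^{-\Lambda/C},$$

and $N=O(\Lambda^3)$. Letting $l\to\infty$ proves the first limit.

The lower limit of the second ratio is therefore at least $\sup_aH_a$. For the upper limit, fix $0<y<1$. Apply the first limit at level $x+y/\sigma$, and Lemma 5 with $\zeta=y/\sigma$ on each interval of the corresponding grid. By (10), the upper limit is at most $e^y(H_a+Cay^{-4})$, which is finite. Let $a\downarrow0$ along a sequence realizing $\liminf H_a$, and then let $y\downarrow0$. This shows that $H_a\to\sup_aH_a$ and proves the second limit.

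Finally, $\mathbb P(\eta(t)>0)=\exp[-(t/2\pi)^{1/2}]$, so $H_a>0$ for large $a$ by the union bound. □

For the rest of the proof define time cells $[t_i,t_{i+1}]$ by

$$t_0=\log n,\qquad\ell_i=\log t_i,\qquad\Delta_i=\ell_i^{-1/2},\qquad t_{i+1}=t_i+\Delta_i.$$

The *core* of the $i$th cell is $[t_i,\,t_{i+1}-\ell_i^{-3/4}]$. Note that $\sum_it_i^{-2}\to0$ as $n\to\infty$.

LEMMA 7. *Let $E_i$ be determined by $Z(\cdot,t)$ for $t$ in the $i$th core, with $\mathbb P(E_i)\le t_i^{-1/3}$. Then, uniformly in such events,*

$$\mathbb P\Big(\bigcap_iE_i^c\Big)=\exp\Big(-\sum_i\mathbb P(E_i)\Big)+o(1).$$

PROOF. The process $t\mapsto Z(\cdot,t)$ is Markov. Suppose that events $E,E'$ depend on its past and its future, separated by a time gap $v$, and put $r=e^{-v/2}$. The chaos expansion and the hypercontractive inequality of Nelson (1973), applied to the conditional probabilities of $E$ and $E'$ at the two ends of the gap, give

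$$|\mathrm{Cov}(\mathbf 1_E,\mathbf 1_{E'})|\le r,\qquad\mathbb P(E\cap E')\le[\mathbb P(E)\mathbb P(E')]^{1/(1+r)}.\tag{12}$$

Call $j<i$ *near* $i$ if $t_i-t_{j+1}<6\ell_i$. There are $O(\ell_i^{3/2})$ such $j$. Telescoping, and using the first inequality in (12) for the other indices, we get

$$\Big|\mathbb P\Big(\bigcap E_i^c\Big)-\prod\mathbb P(E_i^c)\Big|\le\sum_i\Big\{t_i^{-3}+\sum_{j\text{ near }i}\big[\mathbb P(E_i\cap E_j)+\mathbb P(E_i)\mathbb P(E_j)\big]\Big\}.$$

By the second inequality in (12), each square bracket is at most $2(\mathbb P(E_i)+\mathbb P(E_j))\exp(-\ell_i^{1/4}/C)$. So the right side is $o(1)(1+\sum\mathbb P(E_i))$.

This proves the lemma when the sum is bounded. If it exceeds a large constant $K$, apply the result to an initial segment with sum $K+o(1)$, and let $K\to\infty$. □

LEMMA 8. *The sample and $Z$ can be constructed together so that, on events $\Omega_m$ with $\mathbb P(\Omega_m^c)\le Cm^{-2}$,*

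$$|V_m(u)-Z(s(u),t)|+|\hat V_m(u)-Z(s(u),t)|\le C(\log m)^{-1/2}$$

*for all $u\in[\nu_m,1-\nu_m]$ and $\log m\le t\le\log(m+1)$.*

PROOF. By Theorem 4 of Komlós, Major and Tusnády (1975), there is a Kiefer process $\mathcal K$ such that, for all $m\ge2$ and $z>0$,

$$\mathbb P\Big(\sup_u|m(F_m(u)-u)-\mathcal K(u,m)|>(C\log m+z)\log m\Big)\le Ce^{-z/C}.$$

The field $Z(s(u),t)=\mathcal K(u,e^t)[e^tu(1-u)]^{-1/2}$ has the required covariance. By the Gaussian tail bound for suprema, outside probability $Cm^{-2}$ the increments of $\mathcal K$ in $[m,m+1]$ are at most $C(\log m)^{1/2}$, and so is $|Z|$ in the stated range.

Taking $z=C\log m$ proves the assertion for $V_m$. In the same range,

$$|\hat V_m-V_m|\le CV_m^2(m\nu_m)^{-1/2}\le C(\log m)^{-3/2}.\qquad\square$$

Let $T_m^0$ be the statistic $T_m$ computed on $(\bar\varepsilon_m,\bar\delta_m)$. If $\rho_m>0$, then $T^0_m\le T_m$.

LEMMA 9. *Under* (B), *uniformly over $x\ge x_*$ with $\frac13L_m\le\Lambda=\rho_m\theta(x)\le4L_m$,*

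$$\mathbb P(T_m^0\le x<T_m)=o(e^{-\Lambda}).$$

PROOF. In the second case of (B) we have $T_m^0=T_m$. In the first case, (8) gives $x^2\sim2L_m$. We treat the lower tail $(0,\nu_m]$, which matters only if $\varepsilon_m<\nu_m$. The upper tail is symmetric.

Lemma 8 and (10) give $\mathbb P(T_m^0\le x)\le Ce^{-\Lambda}$. Since $\nu_m$ is an endpoint of the truncated interval, the norm bound for the killed semigroup also gives

$$\mathbb P\big(T_m^0\le x,\ |V_m(\nu_m)|>x^{1/2}\big)\le Ce^{-\Lambda}\big\|\mathbf 1_{\{|u|>x^{1/2}-1\}}\big\|+Cm^{-2}=o(e^{-\Lambda}).$$

Now condition on the observations exceeding $\nu_m$. They determine $T_m^0$ and $N=mF_m(\nu_m)$. Suppose that $|V_m(\nu_m)|\le x^{1/2}$, so that $N\sim(\log m)^5$. The other $N$ observations, divided by $\nu_m$, form a uniform sample. Let $G$ be its empirical distribution function and $W$ its two-sided standardized supremum on $(0,1)$. For $u=v\nu_m$ with $0<v\le1$,

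$$m(F_m(u)-u)=N(G(v)-v)+v(N-m\nu_m).$$

Consequently, for large $m$,

$$|V_m(u)|\le2W+2x^{1/2},\qquad|\hat V_m(u)|\le2|V_m(u)|\sup_{G(v)>0}(v/G(v))^{1/2}.$$

The last supremum is $O_{\mathbb P}(1)$, by the representation of uniform order statistics through exponential sums and the strong law. By Corollary 1 of Jaeschke (1979), $W=O_{\mathbb P}((\log_2N)^{1/2})=o_{\mathbb P}(x)$. So the conditional probability that the statistic exceeds $x$ in the lower tail is $o(1)$, uniformly. Multiply by $\mathbb P(T_m^0\le x)$. □

PROOF OF (1). Put $m_i=\lfloor e^{t_i}\rfloor$ and $w(\rho,x)=q(x)\sigma^2e^{-\Lambda}$. Let $\sigma_i,\Lambda_i$ correspond to $(\rho_{m_i},x_{m_i})$, and put

$$P_i=\Delta_i\,w(\rho_{m_i},x_{m_i}).$$

By (2) and $\rho_m\le\log m$, condition (9) holds uniformly in $i$. Moreover $\sigma_i\ge\ell_i/C$ and $P_i\le C\Lambda_i^3e^{-\Lambda_i}\le t_i^{-2/5}$. By (A), the intervals $[s(\bar\varepsilon_m),s(\bar\delta_m)]$ with $m_i\le m\le m_{i+1}$ have a union $I_i^+$ and an intersection $I_i^-$ whose lengths are both $\rho_{m_i}+o(1)$.

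Lemma 6 with $\Delta=1$ shows that $w$ is nondecreasing in $x$ up to a factor $1+o(1)$. Hence the terms of $J_n$ with $t_i\le\log m<t_{i+1}$ have a sum between $(1-o(1))P_i$ and $(1+o(1))P_{i+1}$.

Call $i$ *regular* if $\Lambda_i\le3\ell_i$, and let $\Sigma$ be the sum of $P_i$ over the regular indices. The other indices have $P_i\le t_i^{-2}$, and $P_0\to0$. Therefore

$$J_n=(1+o(1))\Sigma+o(1).\tag{13}$$

Let $\zeta_i=Ct_i^{-1/2}$ bound the error of Lemma 8 in the cells adjacent to $t_i$. For regular $i$ we have $\zeta_i=o(1/\sigma_i)$. Since $\mathbb P(\bigcup_{m\ge n}\Omega_m^c)\to0$, we may work on $\bigcap_{m\ge n}\Omega_m$. Write $\mathcal H$ for the event that $T_m\le x_m$ for some $m\ge n$.

*Upper bound for $\mathbb P(\mathcal H)$.* Suppose that $T_m\le x_m$ and $t_{i-1}\le\log m<t_i$. Then $Q$, computed on $I^-_{i-1}$, is at most $x_{m_i}+\zeta_i$ somewhere in the $(i-1)$th cell.

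If $i$ is not regular, raise the level until $\Lambda_i=3\ell_i$. By (10) and (11), this event has probability at most $t_i^{-2}$. If $i$ is regular, (10) and (11) give probability $(H+o(1))P_i$ for its occurrence in the core, and $o(P_i)$ for its occurrence in the rest of the cell. Lemma 7 now gives

$$\mathbb P(\mathcal H)\le1-e^{-H\Sigma}+o(1)$$

for bounded $\Sigma$. The bound extends to all $\Sigma$, since $1-e^{-H\Sigma}\to1$ as $\Sigma\to\infty$.

*Lower bound for $\mathbb P(\mathcal H)$.* Fix $a,K>0$. Retain an initial segment of the regular indices whose $P_i$ sum to $(\Sigma\wedge K)+o(1)$. For a retained $i$, let $E_i$ be the event that $Q$, computed on $I_i^+$, is at most $x_{m_i}-\zeta_i$ at a point of the grid of Lemma 6 in the $i$th core. (We use that lemma with $x_*/2$ in place of $x_*$.) Then $\mathbb P(E_i)=(H_a+o(1))P_i$, and Lemma 7 gives

$$\mathbb P\Big(\bigcup E_i\Big)=1-e^{-H_a(\Sigma\wedge K)}+o(1).$$

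At a grid point $t$ realizing $E_i$, the integer $m=\lfloor e^t\rfloor$ satisfies $T_m^0\le x_{m_i}\le x_m$. The $i$th core contains $O(\sigma_i^2\Delta_i/a)$ grid points. By Lemma 9, the probability that $T_m^0\le x_{m_i}<T_m$ at some grid point of some retained cell is $o(K/a)$. Thus

$$\mathbb P(\mathcal H)\ge1-e^{-H_a(\Sigma\wedge K)}-o(1).$$

Let $a\downarrow0$ and $K\uparrow\infty$. The two bounds and (13) prove (1). □

PROOF OF COROLLARY 1. Define $x_n^*$ by $c\,\theta(x_n^*)\log n=\frac23L_n$. This sequence is eventually increasing.

Suppose first that $x_n\le x^*_n$ for all large $n$, so that Remark 1 applies. The terms with $\rho_n\theta(x_n)>3L_n$ are summable both in $J_n$ and in (3). For the other terms, (8) gives

$$x_n^2\sim2L_n,\qquad[\rho_n\beta(x_n)]^2\asymp L_n^3,\qquad\rho_n\theta(x_n)=\iota\rho_nx_n\varphi(x_n)+O(1).$$

So the two series converge or diverge together.

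Otherwise $x_n>x_n^*$ for infinitely many $n$. For large such $n$ and $n\le m\le n^{1.1}$ we have $\rho_m\theta(x_m\wedge x_m^*)\le0.8L_m$. Hence (3) diverges for $\{x_m\wedge x_m^*\}$, and by the first case $T_m\le x_m\wedge x_m^*$ infinitely often a.s. The series (3) diverges for $\{x_m\}$ too, since $x\varphi(x)$ decreases for $x\ge1$.

For (4), take $x_n=(b_n-\log_3n+y)/a_n$, for which $\iota\rho_nx_n\varphi(x_n)\sim\iota ce^{-y}L_n$. □

PROOF OF COROLLARY 2. Let $x>0$ be defined by $R_n(x)=z$, where $z=O(\log_3n)$. Substitution in (8) gives

$$\Lambda:=c\,\theta(x)\log n=L_n+z-\tfrac14\log_3n+\tfrac d4-\tfrac12+o(1).\tag{14}$$

The constant boundary $x_m\equiv x$, $m\ge n$, satisfies (2) for large $n$. Writing $\log m=(1+v/\Lambda)\log n$, we have $\rho_m\theta(x)=\Lambda+v+o(1+v/\Lambda)$ uniformly in $v\ge0$. Dominated convergence and (8) yield

$$J_n\sim(\Lambda x)^2\,\Lambda^{-1}e^{-\Lambda}\log n\sim2L_n^2e^{L_n-\Lambda}.$$

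For $z=\frac94\log_3n+y+\log(2H)+\frac12-\frac d4$, this and (14) give $HJ_n\to e^{-y}$. Now (5) follows from (1) and the continuity of $E$.

Next take $z=\alpha\log_3n$ in (14), with $\alpha$ fixed. The terms of (3) are then of order $L_n^{13/4-\alpha}/(n\log n)$. The series converges exactly when $\alpha>17/4$, which proves (6). □

PROOF OF COROLLARY 3. The function $\theta$ is continuous and strictly decreasing to $0$. We have $\theta(0+)=1$ if $\iota=1$, and $\theta(0+)=\infty$ if $\iota=2$. For a constant boundary $x$, the series in Remark 1 converges if $\lambda\theta(x)>1$ and diverges if $\frac12<\lambda\theta(x)<1$. This proves the first assertion.

For the second, apply Remark 1 to the nondecreasing boundaries defined by $\rho_n\theta(x_n)=2L_n$ and by $\rho_n\theta(x_n)=\frac34L_n$. The series converges for the former and diverges for the latter. By (8), both satisfy $x_n^2\sim2\log(\rho_n/L_n)$. □

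## REFERENCES

[1] ALBIN, J. M. P. (1990). On extremal theory for stationary processes. *Ann. Probab.* **18** 92–128.

[2] BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

[3] CSÁKI, E. (1977). The law of the iterated logarithm for normalized empirical distribution function. *Z. Wahrsch. Verw. Gebiete* **38** 147–167.

[4] CSÁKI, E. (1982). On the standardized empirical distribution function. In *Nonparametric Statistical Inference. Colloq. Math. Soc. János Bolyai* **32** 123–138.

[5] CSÁKI, E. and SHI, Z. (1998). Some liminf results for two-parameter processes. *Stochastic Process. Appl.* **78** 27–46.

[6] CSÖRGŐ, M., CSÖRGŐ, S., HORVÁTH, L. and MASON, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

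[7] EICKER, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. *Ann. Statist.* **7** 116–138.

[8] JAESCHKE, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7** 108–115.

[9] KHOSHNEVISAN, D., LEVIN, D. A. and MÉNDEZ-HERNÁNDEZ, P. J. (2008). Capacities in Wiener space, quasi-sure lower functions, and Kolmogorov's ε-entropy. *Stochastic Process. Appl.* **118** 1723–1737.

[10] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[11] MOGUL'SKII, A. A. (1979). On the law of the iterated logarithm in Chung's form for functional spaces. *Theory Probab. Appl.* **24** 405–413.

[12] NELSON, E. (1973). The free Markoff field. *J. Funct. Anal.* **12** 211–227.

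[13] PICKANDS, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51–73.

[14] PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.
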